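# LAYER RESONANCE IN MOMENTUM GRADIENT DESCENT: AN EXPONENTIAL INSTABILITY OF TIED DIAGONAL NETWORKS INDUCED BY MOMENTUM AND SMALL INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of implicit sparse regularization models a depth-$N$ diagonal network by the $N$-th power of one weight vector, so that all layers are tied. For gradient descent (GD) this reduction is safe, because the imbalance between layers does not grow. This paper shows that it is exponentially unstable under momentum gradient descent (MGD) with momentum close to one, at every depth $N\ge3$. On its way from a small initialization to the early stopping window, a signal coordinate oscillates, and the oscillation drives its layers apart by parametric resonance. For orthogonal designs we find the exact rate. With learning rate $\eta$ and momentum $\mu$, an initial mismatch is amplified by $\exp((\Lambda+o(1))\sqrt\eta/(1-\mu))$, where $\Lambda$ is an explicit integral. The constant $\Lambda$ is positive exactly when the initialization is *below* a critical scale. For a unit signal and large depth, this scale is asymptotic to $2\pi^4/N^4$, and the supremum of $\Lambda$ is asymptotic to $4\pi^3/(3N^3)$.

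## 1 INTRODUCTION

Gradient methods can recover sparse signals without an explicit penalty. For diagonal linear networks, small initialization and early stopping give minimax optimal recovery at depth two (Vaškevičius et al., 2019) and at larger depth (Li et al., 2021). Wang et al. (2023) study deep diagonal networks trained with momentum. Anonymous (2027) argues that momentum moves the early stopping window earlier and permits a larger initialization.

These analyses, like that of Woodworth et al. (2020), replace a product of $N$ layers by a power $\boldsymbol u^N$. For GD there is a good reason to do so. Gradient flow conserves the differences between squared layers, and GD with small steps keeps them small (Arora et al., 2018; 2019; Du et al., 2018). A network that starts nearly tied therefore stays nearly tied.

Much less is known with momentum. Exactly tied layers remain tied, but the conservation law is lost (Marcotte et al., 2024). The closest result to ours is by Papazov et al. (2024). At depth two, they express the final imbalance as an integral along the trajectory, and they prove that momentum *reduces* it provided it never crosses zero. They give no rate beyond that regime. Banman et al. (2022) show that momentum can resonate with a periodically changing data distribution, whereas our data are fixed. This leaves a basic question about the model itself:

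> **Does a depth-$N$ network trained with momentum stay close to the tied network that represents it?**

Our main contributions are as follows.

- At every depth $N\ge3$, some oscillation amplitudes make the tied network unstable. We determine their location and strength for large depth (Theorem 1).
- A run that settles in the early stopping window must cross these amplitudes. When friction and interference are weak, an exponentially small disturbance then unties its layers. This holds for discrete MGD, non-orthogonal designs and arbitrarily small initialization (Theorem 2).
- For orthogonal designs, we compute the exact exponential rate at which momentum multiplies the final imbalance (Theorem 3). The same rate is a sharp threshold for the nonlinear, discrete algorithm (Theorem 4).

## 2 PRELIMINARIES

**High-dimensional Sparse Regression.** We observe $\boldsymbol y=\boldsymbol X\boldsymbol\theta^*+\boldsymbol\xi$, where $\boldsymbol X\in\mathbb R^{n\times p}$, $\boldsymbol\theta^*$ is sparse and $\boldsymbol\xi$ is nondegenerate Gaussian noise. The matrix $\boldsymbol G=\boldsymbol X^\top\boldsymbol X/n$ has unit diagonal and coherence $\sigma=\max_{i\ne i'}|G_{ii'}|$.

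**Diagonal Linear Network.** For an integer $N\ge3$, let
$$\boldsymbol\theta=\boldsymbol u^{(1)}\odot\cdots\odot\boldsymbol u^{(N)}-\boldsymbol v^{(1)}\odot\cdots\odot\boldsymbol v^{(N)},\qquad \mathcal L=\tfrac1{2n}\|\boldsymbol X\boldsymbol\theta-\boldsymbol y\|^2 .$$
The network is *tied* if the layers in each product coincide, so that $\boldsymbol\theta=\boldsymbol u^N-\boldsymbol v^N$. The *one-branch* network, used for positive signals, omits the second product.

**Momentum Gradient Descent.** At iteration $k$ we add $\boldsymbol h_{k+1}=\mu\boldsymbol h_k-N\eta\nabla\mathcal L$ to the weights, starting from $\boldsymbol h_0=\boldsymbol 0$. On tied networks this is the MGD iteration of Anonymous (2027) with learning rate $\eta$. Define the time step and the *friction* by
$$s=\sqrt\eta,\qquad \gamma=(1-\mu)/\sqrt\eta .$$
The quantity $\gamma^{-2}$ is the parameter identified by Papazov et al. (2024).

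**One Signal Coordinate.** Fix $i$ with $z:=\theta_i^*+(\boldsymbol X^\top\boldsymbol\xi)_i/n>0$. Let $w\in\mathbb R^N$ have entries $w^{(j)}=u^{(j)}_i$, let $s\dot w$ be its momentum vector, and put $\Pi(w)=\prod_jw^{(j)}$. Then MGD reads
$$\dot w_{k+1}=(1-\gamma s)\dot w_k+sN\big(z+f_k-\Pi(w_k)\big)\nabla\Pi(w_k),\qquad w_{k+1}=w_k+s\dot w_{k+1}.\tag{1}$$
The *interference* $f_k$ collects the effect of all other weights, and
$$|f_k|\le\sigma\|\boldsymbol\theta_k-\boldsymbol\theta^*\|_1+\big|\textstyle\prod_jv^{(j)}_{k,i}\big| .$$
It vanishes for the one-branch network when $\boldsymbol G=\boldsymbol I$.

The *imbalance* of two layers is $(w^{(j)})^2-(w^{(j')})^2$. The *energy* and the *mismatch* are
$$E=\tfrac12(\Pi-z)^2+\tfrac1{2N}\|\dot w\|^2,\qquad D=\max_{j,j'}\big(|w^{(j)}-w^{(j')}|+|\dot w^{(j)}-\dot w^{(j')}|\big).$$
Dividing $w$ by $z^{1/N}$ normalizes $z$ to $1$. It replaces $(s,\gamma,f_k)$ by $(sz^{1-1/N},\gamma z^{1/N-1},f_k/z)$.

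**Notation.** Positive constants $c,C$ may depend on $N$ and on fixed compact parameter sets, but not on $\gamma$ or $s$.

## 3 MAIN RESULTS

### 3.1 LINEARIZED MGD

Take $z=1$ and $f_k=0$, and let $s\to0$ with time $t=sk$. A tied solution $u$ and an infinitesimal difference $d$ between two layers satisfy
$$\ddot u+\gamma\dot u=qu,\qquad \ddot d+\gamma\dot d=-qd,\qquad q=Nu^{N-2}(1-u^N).\tag{2}$$
To first order the imbalance is $2\rho$, where $\rho=ud$. Differentiating gives
$$\frac{d}{dt}\big(e^{\gamma t}u^{-2}\dot\rho\big)=-2e^{\gamma t}u^{-4}\dot u^2\rho .\tag{3}$$

Define an amplitude $a\in(0,1)$ and a phase $\varphi$ by $\theta:=u^N=1-a\cos\varphi$ and $\dot u=a\sin\varphi$. Then
$$\dot a=-\gamma a\sin^2\varphi,\qquad \dot\varphi=N\theta^{1-1/N}-\gamma\sin\varphi\cos\varphi .\tag{4}$$
Starting at rest from $u=\alpha$ means $\varphi=0$ and $a=1-\alpha^N$.

When $\gamma=0$ the amplitude is constant. With $\psi=\dot\rho/(au^2)$, equation (3) becomes
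$$\frac{d\rho}{d\varphi}=b_1\psi,\quad \frac{d\psi}{d\varphi}=-b_2\rho,\qquad b_1=\frac aN\theta^{3/N-1},\quad b_2=\frac{2a}N\theta^{-3/N-1}\sin^2\varphi .\tag{5}$$

**Definition 1.** *Let $M(a)$ be the solution matrix of (5) over $[0,2\pi]$, and let $\chi(a)\ge0$ be the logarithm of its spectral radius. Put*
$$J(a)=\int_0^{2\pi}\frac{\sin^2\varphi}{N\theta^{1-1/N}}\,d\varphi,\qquad F(a)=\int_0^a\frac{\chi(b)}{bJ(b)}\,db,$$
*and set $\Lambda_N=F(1)$ and $x_N=1-\inf\{a:\chi(a)>0\}$.*

Here $\chi$ is the logarithmic growth per oscillation, and $\gamma J$ is the leading-order decrease of $\log a$ per oscillation. We call an amplitude *resonant* if $\chi(a)>0$.

**Theorem 1.** *For every $N\ge3$, we have $0<x_N<1$ and $0<\Lambda_N<\infty$. As $N\to\infty$,*
$$x_N\sim\frac{2\pi^4}{N^4},\qquad \Lambda_N\sim\frac{4\pi^3}{3N^3}.$$

The proof is in Appendix A.

### 3.2 INSTABILITY BEFORE THE EARLY STOPPING WINDOW

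A small initialization has amplitude close to one, and a coordinate that has settled has amplitude close to zero. Resonant amplitudes lie in between.

**Theorem 2.** *For every $N\ge3$ there are $c,\delta>0$ with the following property. Consider (1) with $z=1$ and $|f_k|\le B$. Put*
$$\zeta=\gamma+B+e^{-c/\sqrt\eta},$$
*and assume $\sqrt\eta+\zeta\le\delta$. Suppose that $|\Pi(w_0)|\le\delta$ and that $E_K\le\delta$ for some $K$.*

1. *Either $\max_{k\le K}D_k>\delta$ or $\min_{k\le K}D_k\le e^{-c/\zeta}$.*
2. *If the run is tied, there is an iteration $k_*<K$ at which the following holds. Add $\varepsilon$ to one layer, where $e^{-c/\zeta}\le|\varepsilon|\le\delta$, and continue with any interference bounded by $B$. Then $D_k>\delta$ within $\log(1/|\varepsilon|)/(c\sqrt\eta)$ further iterations.*

**Remark 1. (How momentum affects the tied model.)** The proof is in Appendix B. Bounded interference is the condition under which Li et al. (2021) and Anonymous (2027) analyze the window. A tied run that stays accurate for $1/\sqrt\eta$ consecutive iterations has small velocity, and hence small energy. Part 1 says that the mismatch cannot stay moderately small: it either reaches order one or is exponentially small at some time. Part 2 says that the tied run itself is unstable. The constants do not depend on the dimension or on how small the initialization is.

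### 3.3 THE EXACT AMPLIFICATION RATE

We now take $\boldsymbol G=\boldsymbol I$, the one-branch network and a fixed $\alpha>0$. Probabilities refer to the Gaussian variable $z$, whose law is fixed, on the event $z>\alpha^N$. Define
$$\Lambda(z)=z^{1-1/N}F(1-\alpha^N/z).$$
Consider the linearized flow (2) for target $z$, started at rest from $u=\alpha$. Let $A=\lim_{t\to\infty}\rho(t)/\rho(0)$. This is the first-order factor by which training multiplies every imbalance.

**Theorem 3.** *As $\gamma\to0$, $\ \gamma\log|A|-\Lambda(z)\to0$ in probability.*

The same rate governs the algorithm itself, without linearization or a continuous-time limit.

**Theorem 4.** *Fix $\kappa>0$ and numbers $\omega_1,\dots,\omega_N$, not all equal. Run MGD from $w_0^{(j)}=\alpha+e^{-\kappa/\gamma}\omega_j$. Let $\mu\to1$ with $(1-\mu)^2\ll\eta\le(1-\mu)^{7/4}$.*

1. *On the event $\kappa>\Lambda(z)$, we have $\gamma\log\sup_kD_k\to\Lambda(z)-\kappa<0$ in probability.*
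2. *On the event $\kappa<\Lambda(z)$, the quantity $\sup_kD_k$ is bounded away from zero in probability.*

**Remark 2. (How initialization and depth affect the rate.)** The proofs are in Appendices C and D. We have $\Lambda(z)>0$ exactly when $\alpha^N/z<x_N$. As $\alpha\downarrow0$, the rate increases to $z^{1-1/N}\Lambda_N$. The small initialization used to obtain sparsity is therefore what exposes the network to resonance. By Theorem 1, large depth weakens the effect polynomially but never removes it.

**Remark 3. (Comparison with GD.)** A GD step multiplies each imbalance by $1-g^2$ with $g=O(\eta)$, so small steps cannot increase it. By (3), momentum also decreases $|\rho|$ until $\rho$ first vanishes, in agreement with Papazov et al. (2024). All the growth occurs after the layers have changed order. Diagonal matrices form an invariant subspace for deep matrix factorization with a diagonal target, so Theorem 4 gives counterexamples to approximate balancedness there as well.

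**Remark 4. (Why imbalance matters for sparsity.)** Under gradient flow, let the other squared layers exceed the smallest one by $\Delta_2,\dots,\Delta_N>0$. For small $\Delta_j$, the accumulated gradient needed to reverse the sign of a learned coefficient is asymptotically proportional to $\int_{\mathbb R}\prod_{j\ge2}(x^2+\Delta_j)^{-1/2}dx$. This barrier is what holds a discarded coefficient near zero. It is homogeneous of degree $-(N-2)/2$ in the imbalances, so amplifying them exponentially lowers it exponentially.

## 4 CONCLUSIONS AND FUTURE WORK

Under weak friction and small initialization, the tied diagonal network is an exponentially unstable special case of the depth-$N$ network. We determined the exact rate on orthogonal designs and its dependence on initialization and depth. Future directions include the exact rate when $\alpha\to0$ before $\gamma\to0$, and the solution that the untied network selects on correlated designs.

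# APPENDIX

## A THE PROOF OF THEOREM 1

Write $\angle m$ for the clockwise angle of $m=(\rho,\psi)$.

**Lemma 1.** *Suppose that $\rho'=b_1\psi$ and $\psi'=-b_2\rho$ depend on a parameter, with derivative $\partial$. Then*
$$\big(|m|^2\,\partial\angle m\big)'=(\partial b_1)\psi^2+(\partial b_2)\rho^2.\tag{6}$$
*In particular, $\partial_a\angle(M(a)m)>0$ for every fixed $m\ne0$.*

*Proof.* Differentiating $|m|^2\partial\angle m=\psi\,\partial\rho-\rho\,\partial\psi$ gives (6). For the coefficients in (5),
$$\partial_ab_1=b_1\frac{1-(3/N)a\cos\varphi}{a\theta},\qquad \partial_ab_2=b_2\frac{1+(3/N)a\cos\varphi}{a\theta}.$$
Both are positive almost everywhere because $N\ge3$. □

**Reduction to half a period.** We use the classical symmetry reduction for Hill's equation (Magnus & Winkler, 1966). For $0\le\varphi\le\pi$, put
$$x=\log\frac{\theta}{\sqrt{1-a^2}}\in[-Y,Y],\qquad Y=\operatorname{artanh}a,\qquad \beta=\frac12-\frac3N,\qquad \nu=\frac{\sqrt2}N .$$
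At $\gamma=0$, equation (3) becomes
$$(W\rho')'+\nu^2W\rho=0,\qquad W=\frac{\dot u}{u^3}\propto e^{\beta x}W_0(x),\qquad W_0=\sqrt{1-\frac{\cosh x}{\cosh Y}} .\tag{7}$$

Let $\rho_\pm$ have value $1$ and flux $W\rho'=0$ at $\pm Y$. Set $P=\rho_-(Y)$ and $Q=\rho_+(-Y)$. The half-period matrix $H$ has determinant one and diagonal entries $P,Q$. With $R=\operatorname{diag}(1,-1)$, evenness of the coefficients in (5) gives
$$M=RH^{-1}RH,\qquad \operatorname{tr}M=4PQ-2 .\tag{8}$$
Hence $\chi>0$ exactly when $PQ\notin[0,1]$.

While positive, each of $\rho_\pm$ decreases strictly away from its starting point. If both stay positive, then $P,Q\in(0,1)$ and $\chi=0$. This holds for small $a$, since $b_1,b_2=O(a)$. Thus $x_N<1$.

**Resonance for $N\ne6$.** After reflecting $x$ if necessary, assume $\beta>0$. If $\rho_+>0$ on $[-Y,Y]$, then every Lipschitz $g$ with $g(-Y)=0$ satisfies
$$\int W(g'^2-\nu^2g^2)=\int W\rho_+^2\big((g/\rho_+)'\big)^2\ge0 .$$
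Take $g=\min(1,x+Y)$. Since $W$ increases on $[-Y,0]$, this forces $\nu^2(Y-1)\le1$. There is therefore a first amplitude $a_1<1$ at which one of $\rho_\pm$ has a zero. At $a_1$, both are positive on $(-Y,Y)$, and $PQ=0$.

The function $\tilde\rho(x)=\rho_+(-x)$ solves (7) with weight $\tilde W=e^{-2\beta x}W$. Consequently,
$$\big[\tilde W(\rho_-'\tilde\rho-\rho_-\tilde\rho')\big]'=-2\beta\tilde W\rho_-'\tilde\rho>0 .$$
The bracket vanishes at $-Y$, and it would vanish at $Y$ if $P=Q=0$. So exactly one of $P,Q$ is zero, and the other is positive. By (6), the vanishing one has nonzero derivative in $a$. Hence $PQ<0$ just above $a_1$.

**Resonance for $N=6$.** Now $W$ is even, so $M=H^2$. Let $\rho_0$ have value $1$ and flux zero at $0$. The same symmetry reduction gives $\operatorname{tr}H=4\rho_0(Y)\rho_+(0)-2$. Choose $Y=\pi/(2\nu)$. On $(0,Y)$ we have $W'<0$ and $\rho''+\nu^2\rho=-(W'/W)\rho'$.

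If $\rho_0$ were positive on $[0,Y)$, then $\rho_0'\cos\nu x+\nu\rho_0\sin\nu x$ would decrease strictly from $0$ to $\nu\rho_0(Y)\ge0$. So $\rho_0$ vanishes in $(0,Y)$.

If $\rho_+$ had a largest zero $x_0\ge0$, then $\rho_+'\sin\nu x-\nu\rho_+\cos\nu x$ would increase strictly on $[x_0,Y]$ from a nonnegative value to $0$. So $\rho_+>0$ on $[0,Y]$.

The ratio $\rho_0/\rho_+$ is strictly monotone there, so $\rho_0(Y)<0$. Thus $\operatorname{tr}H<-2$. Since $\chi$ is continuous, we have shown $x_N>0$ and $\Lambda_N>0$ for all $N\ge3$.

**Finiteness.** For $Y\ge1$ we have $W_0^2\ge c\min(1,Y-|x|)$, and for $Y\le1$ we have $W_0^2\asymp Y^2-x^2$. Hence $\int W_0^{-1}\le C(1+Y)$. Gronwall's inequality for $(\rho,W_0\rho')$ gives $|P|,|Q|\le e^{C(1+Y)}$. So $\chi\le C(1+\operatorname{artanh}a)$, which is integrable. Since $J\ge c$ and $\chi$ vanishes near zero, $\Lambda_N<\infty$.

**Large depth.** In this step $N\ge12$, so $\beta\in[1/4,1/2]$, and constants are absolute. Let $I_-$ and $I_+$ be the integrals of $W(x')/W(x)$ over $x'<x$ and $x'>x$, respectively. The bounds on $W_0$ give
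$$I_-\le C(1+Y),\qquad I:=I_-+I_+=\int W\int W^{-1}\le Ce^Y .$$
In the Volterra series for $P$, the $r$-th iterated integral is at most $I_-^r/r!$. In the series for $Q$, separating the two outermost variables bounds it by $I_+I_-^{r-1}/(r-1)!$. Therefore
$$|P-1|\le e^{\nu^2I_-}-1,\qquad |Q-1+\nu^2I_+|\le\nu^2I_+\big(e^{\nu^2I_-}-1\big).\tag{9}$$

Put $y=N^2\sqrt{1-a^2}/(2\pi^2)$. For $y$ in a compact subset of $(0,\infty)$, we have $Y=O(\log N)$ and $\theta^{1/N}\to1$ uniformly. It follows that $NJ\to2\pi$ and
$$I\sim\int_0^\pi\frac{d\varphi}\theta\int_0^\pi\frac{a^2\sin^2\varphi}\theta\,d\varphi\sim\frac{\pi^2}{\sqrt{1-a^2}} .$$
By (9), $P\to1$ and $Q\to1-1/y$, so $\operatorname{tr}M\to2-4/y$ locally uniformly.

In general $\nu^2I\le C/y$. For $y$ above a constant, both $\rho_\pm$ therefore stay positive and $\chi=0$. Below that constant, (9) gives $\chi\le C(1+|\log y|)$, and $Na^2J\ge c$ for large $N$.

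Resonance thus begins at $y=1+o(1)$, which gives $x_N\sim2\pi^4/N^4$. Since $a\,da=-4\pi^4N^{-4}y\,dy$, dominated convergence and integration by parts give
$$N^3\Lambda_N\to2\pi^3\int_0^1y\operatorname{arccosh}\Big(\frac2y-1\Big)dy=\pi^3\int_0^1\frac{y\,dy}{\sqrt{1-y}}=\frac{4\pi^3}3.\qquad\square$$

## B THE PROOF OF THEOREM 2

At phases $\varphi\in2\pi\mathbb Z$, describe the difference of two layers by
$$m=(\rho,\psi)=\big(ud,\ \dot d/(au)\big).$$
One period of (2) maps $(a,m)$ to $(\Phi_\gamma(a),M(a,\gamma)m)$. For $a$ in a compact subset of $(0,1)$ and small $\gamma$, these maps are smooth in $(a,\gamma)$. By (4) and (5),
$$\log\Phi_\gamma(a)=\log a-\gamma J(a)+O(\gamma^2),\qquad \Phi_\gamma'=1+O(\gamma),\qquad M(a,0)=M(a).\tag{10}$$

For MGD, call $k$ a *turn* if $k=0$ or $\dot w^{(1)}_{k-1}<0\le\dot w^{(1)}_k$. At a turn, put $u=w^{(1)}_k$ and $a=1-u^N$, and define $m$ as above for each pair of layers.

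**Lemma 2.** *Consider a turn with $u>0$ and with $a$ in a fixed compact subset of $(0,1)$. Suppose that $\gamma$ and $\varpi=s+B+D$ are small. Then the next turn occurs within $O(1/s)$ iterations, $D$ changes by a bounded factor in between, and the new values are*
$$a_+=\Phi_\gamma(a)+O(\varpi),\qquad m_+=\big(M(a,\gamma)+O(\varpi)\big)m .$$

*Proof.* The state is within $O(s+D)$ of the tied state at rest with amplitude $a$. By Gronwall's inequality, (1) follows the corresponding solution of (2) to within $O(\varpi)$ for bounded times. The zeros of $\dot u$ are simple, so the next turn occurs within time $O(\varpi)$ of the end of the period.

A difference $d=w^{(j)}-w^{(j')}$ satisfies exactly
$$\dot d_{k+1}=(1-\gamma s)\dot d_k-sq_kd_k,\qquad d_{k+1}=d_k+s\dot d_{k+1},\tag{11}$$
where $q_k=N(1+f_k-\Pi(w_k))\prod_{j''\ne j,j'}w_k^{(j'')}$. This recursion is linear, and $q_k=q(t)+O(\varpi)$. A second application of Gronwall's inequality proves the remaining claims. □

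**Lemma 3.** *Let $\chi(a_*)>0$. There are $r,\delta,c>0$ and linear coordinates $(m^+,m^-)$ with the following properties. Assume $s+\zeta\le\delta$, and consider iterations during which $D\le\delta$ and $|\sqrt{2E}-a_*|\le3r$.*

1. *If $\sqrt{2E}$ changes by $r$, at least $c/\zeta$ turns occur.*
2. *If $|m^+|\ge|m^-|$ at a turn, the same holds at the next turn, where $|m^+|$ is at least $e^c$ times as large.*
3. *If $|m^+|\le|m^-|$ at a turn, the same holds at the previous turn, where $|m^-|$ is at least $e^c$ times as large.*
4. *If $\dot d=0$, then $m^+=m^-$.*

*Proof.* The states considered lie within $O(r+\delta)$ of the undamped tied orbit of amplitude $a_*$. For even $N$, we use the symmetry $w\mapsto-w$ to assume $u>0$. A turn therefore occurs every $O(1/s)$ iterations.

When $\gamma=B=0$, iteration (1) is the symplectic Euler method for the polynomial Hamiltonian $NE$. We use the following result of Benettin & Giorgilli (1994); see also Hairer et al. (2006, Sections IX.7–8). On a bounded set and for small $s$, there is a function $\tilde E=E+O(s)$, Lipschitz uniformly in $s$, which one step of this method changes by $O(se^{-c/s})$.

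Friction and interference change a step by $O(s(\gamma+B))$. Hence
$$|E_{k'}-E_k|\le Cs\big(1+\zeta|k'-k|\big).$$
This proves part 1 when $\delta\ll r$.

By (8), $M(a_*)^{-1}=RM(a_*)R$. So $R$ exchanges the expanding and contracting eigenlines, and their eigenvectors can be chosen as $(e_1,\pm e_2)$ with $e_1e_2\ne0$. Let $m^\pm$ be the corresponding coordinates. This gives part 4.

In these coordinates $M(a_*)$ is diagonal, with entries of modulus $e^{\pm\chi(a_*)}$. By Lemma 2, the matrix between consecutive turns differs from it by $O(r+\delta)$. Parts 2 and 3 follow for small $r$ and $\delta$. □

*Proof of Theorem 2.* Choose a resonant $a_*$ by Theorem 1, and take $r$ and then $\delta$ small. Suppose $D_k\le\delta$ for all $k\le K$.

A step that starts or ends in the bounded set $\{D\le\delta,\ E\le1\}$ has length $O(s)$. For a step that ends there, this follows by solving (1) backward. The quantity $\sqrt{2E}$ starts at $1-\delta$ or higher and ends at $\sqrt{2\delta}$ or lower. The run therefore contains a segment on which $\sqrt{2E}$ crosses $[a_*-2r,a_*+2r]$ and Lemma 3 applies.

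This segment has at least $c/\zeta$ turns. At its middle turn, apply part 2 or part 3 of Lemma 3 to each pair of layers. Since $|m|=O(\delta)$ at both ends, we get $D\le e^{-c/\zeta}$ at the middle turn, after decreasing $c$. This proves the first claim.

For a tied run, choose a turn $k_*$ in this segment with $|\sqrt{2E}-a_*|\le r/2$. The disturbance changes $E$ by $O(\delta)$ and produces a pair with $|m^+|=|m^-|\asymp|\varepsilon|$. Unless $D$ exceeds $\delta$ first, $|m^+|$ grows by a factor $e^c$ at each of the next $c/\zeta$ turns. So $D$ exceeds $\delta$ within $O(\log(1/|\varepsilon|))$ turns, provided the constant in the theorem is small enough. □

## C THE PROOF OF THEOREM 3

It suffices to prove convergence in Lebesgue measure on each compact interval $Z\subset(\alpha^N,\infty)$. After normalization, the friction is $\gamma_z=\gamma z^{1/N-1}$ and the initial amplitude is $a_0=1-\alpha^N/z$.

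Fix a large $T$ and put $L=\lfloor T/\gamma\rfloor$. Let $a_l$ and $m_l$ be the values at $\varphi=2\pi l$. Let $M_{l',l}$ be the product of the period matrices from $l$ to $l'$. Constants in Steps 2 and 3 may depend on $T$.

The difficulty is that growth in one resonant interval could be cancelled in the next. We exclude this by monotonicity in $z$, a standard idea for products of matrices (see Avila & Krikorian, 2015).

**Step 1: dependence on the signal.** By (4), $\log a$ decreases by an amount comparable to $\gamma$ in each period. In particular, $\int_0^\infty\gamma a\,d\varphi\le C$. Let $\lambda(\varphi)=\partial_z\log a(\varphi)$. Differentiating the equation for $d\log a/d\varphi$ gives
$$\lambda'=O(\gamma a)\lambda+\iota,\qquad \iota\asymp\gamma\sin^2\varphi,\qquad \lambda(0)\asymp1 .\tag{12}$$
Here $\iota\ge0$ because $\gamma_z$ decreases in $z$. Thus $\lambda\asymp1+\gamma\varphi$.

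**Step 2: no cancellation.** For $l\le L$, the amplitudes lie in a compact subset of $(0,1)$. Lemma 1, Step 1 and $\partial_z\gamma_z=O(\gamma)$ give
$$\partial_z\angle\big(M(a_l,\gamma_z)m\big)\ge c\qquad\text{for every fixed }m\ne0 .$$
The matrices preserve orientation, and $m_0$ has a fixed direction. Hence $\partial_z\angle m_l\ge c$ for $l\ge1$. Likewise, $\angle(M_{l',l}^{-1}\mathbf e)$ is nonincreasing in $z$ for each standard basis vector $\mathbf e$.

Each period changes a continuously lifted angle by a bounded amount, so both angles vary by $O(L)$ over $Z$. The sine of their difference is therefore below $L^{-4}$ in modulus only on a set of measure $O(L^{-3})$.

For a $2\times2$ matrix $U$ we have $|\mathbf e\wedge Um|=|\operatorname{adj}(U)\mathbf e\wedge m|$. Moreover, one of the two basis vectors satisfies $|\operatorname{adj}(U)\mathbf e|\ge\|U\|/2$. A union bound shows that, outside a set of measure $O(1/L)$,
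$$|m_{l'}|\ge\tfrac12L^{-4}\|M_{l',l}\|\,|m_l|\qquad\text{for all }1\le l\le l'\le L .\tag{13}$$

**Step 3: the growth rate.** By (10), a block of $r$ consecutive matrices equals $M(a)^r+O_r(\gamma)$, where $a$ is its first amplitude. Triangularization gives $\|M(a)^r\|\le Cre^{r\chi(a)}$. Letting first $\gamma\to0$ and then $r\to\infty$, we obtain uniformly
$$\log\|M_{l',l}\|\le\sum_{l\le i<l'}\chi(a_i)+o(1/\gamma).\tag{14}$$

The reverse inequality holds when the amplitudes lie in a compact interval on which $\chi>0$. Indeed, in a smoothly varying eigenbasis each factor is diagonal up to $O(\gamma)$. It therefore preserves the cone around the expanding direction and expands that coordinate by at least $e^{\chi(a_i)}-O(\gamma)$. On every stretch, we also have $\|M_{l',l}\|\ge(\det M_{l',l})^{1/2}\ge c$.

Choose finitely many compact resonant intervals that carry all but an arbitrarily small part of the integral defining $F$. Apply (13) to these intervals and to the stretches between them. This loses only a polynomial factor. By (10), the sums in (14), multiplied by $\gamma_z$, are Riemann sums for $F$. Consequently, whenever (13) holds,
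$$\gamma_z\log\frac{|m_l|}{|m_0|}=F(a_0)-F(a_l)+o(1)\qquad\text{uniformly in }l\le L .\tag{15}$$

**Step 4: the remaining time.** Put $\varphi_L=2\pi L$ and $\tau=\gamma(\varphi-\varphi_L)$, and let $t_L$ be the corresponding time. With constants independent of $T$, we have $a_L\le Ce^{-cT}$ and $a\le Ca_Le^{-c\tau}$. For $\tau\ge0$, define
$$\psi=\frac{e^{\gamma_z(t-t_L)}\dot\rho}{a_Lu^2},\qquad \Gamma=\gamma_z(t-t_L)+2\log\frac a{a_L}=\int_{\varphi_L}^{\varphi}\frac{\gamma_z\cos2\varphi}{\dot\varphi}\,d\varphi .$$
Then (3) takes the form of Lemma 1, with initial value $m_L$ and
$$b_1=\frac{a^2e^{-\Gamma}u^2}{a_L\dot\varphi},\qquad b_2=\frac{2a_Le^{\Gamma}\sin^2\varphi}{u^4\dot\varphi}.$$

At $a=0$, the integrand of $\Gamma$ is the derivative of $-\log(N-\gamma_z\sin\varphi\cos\varphi)$. The remainder is $O(\gamma a)$, with $z$-derivative $O(\gamma a\lambda)$. Hence $\Gamma$ and $\partial_z\Gamma$ are $O(\gamma+a_LT)$. Writing $\lambda_L=\lambda(\varphi_L)$, we get
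$$\partial_zb_1=b_1\big(2\lambda-\lambda_L+O(\gamma+a_LT)\big),\qquad \partial_zb_2=b_2\big(\lambda_L+O(\gamma+a_LT)\big).$$
By (12), $\lambda_L\ge cT$ and $\lambda\ge\lambda_L-O(a_LT)$. So $\partial_zb_1,\partial_zb_2\ge0$ for large $T$.

Next, $b_1\le Ca_Le^{-2c\tau}$ and $b_2\le Ca_L$. The norm $|\rho|+e^{-c\tau}|\psi|$ therefore grows at rate at most $Ca_Le^{-c\tau}$. It follows that $\rho(\varphi)=\langle g_\varphi,m_L\rangle$, where $g_\varphi\to g$ uniformly in $z$ and $|g|\le Ce^{Ca_L/\gamma}$.

Choose $\varphi_*$ with $\tau_*=O(\log(1/\gamma))$, beyond which this rate has integral at most $1/4$. The solution equal to $(1,0)$ at $\varphi_*$ keeps $\rho\ge1/2$ afterward. Solving it backward to $\varphi_L$ shows that $|g|\ge\gamma^Ce^{-Ca_L/\gamma}$.

By (6), the angle of the line $g_\varphi^\perp$ is nonincreasing in $z$. Its total variation is $O(L^2)$, because angles move at bounded speed on $[\varphi_L,\varphi_*]$, and by Sturm separation each solution has at most one zero afterward. Both properties pass to $g^\perp$. The argument of Step 2 now gives $|\langle g,m_L\rangle|\ge L^{-4}|g||m_L|$ outside a set of measure $o(1)$.

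Together with (15), this yields
$$\gamma_z\log|A|=F(a_0)-F(a_L)+O(a_L)+o(1).$$
Letting $T\to\infty$ completes the proof. □

## D THE PROOF OF THEOREM 4

The assumptions say that $\gamma\to0$ and $s\le\gamma^7$. Keep the notation of Appendix C, and take $z$ satisfying (13). Let $\hat a_l,\hat m_l$ be the values for MGD at its $l$-th turn. Layers that start equal remain equal. For any other pair, scale the linear solution so that $m_0=\hat m_0$. Then $|m_0|\asymp e^{-\kappa/\gamma}$.

**Tracking.** As long as $l\le L$ and $D\le\gamma^7$, Lemma 2 and (10) give $|\hat a_l-a_l|=O(\gamma^6)$. Therefore $\hat m_{l+1}=(M(a_l,\gamma_z)+O(\gamma^6))\hat m_l$. If $|\hat m_i|\le2|m_i|$ for all $i<l$, variation of constants and (13) give
$$|\hat m_l-m_l|\le C\gamma^6\sum_{i<l}\|M_{l,i+1}\|\,|m_{i+1}|\le C\gamma^6L^5|m_l|=o(|m_l|).$$
By induction, (15) holds for MGD throughout this range.

**The case $\kappa>\Lambda(z)$.** Work on a compact subset of this event. The mismatch stays exponentially small up to turn $L$, so tracking holds that far. For large $T$ we have $F(a_L)=0$, and the maximum mismatch so far is $\exp((\Lambda(z)-\kappa+o(1))/\gamma)$.

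To bound the later growth, put $V=\frac12(\Pi-1)^2$. Near $w=\boldsymbol 1$ we have $\|\nabla V\|^2\asymp V$. For a small constant $c_0$, the function $\mathcal E=E+c_0\gamma_z\langle\nabla V,\dot w\rangle$ is comparable to $E$. Along the flow $\ddot w+\gamma_z\dot w=-N\nabla V$,
$$\dot{\mathcal E}\le-\frac{\gamma_z}N\|\dot w\|^2+c_0\gamma_z\Big(C\|\dot w\|^2-\frac N2\|\nabla V\|^2\Big)\le-c\gamma_z\mathcal E .$$
One MGD step differs from this flow by $O(s^2\sqrt E)$. This changes $\mathcal E$ by $O(s^2E)=o(s\gamma E)$. So the energy decays exponentially for as long as $D$ is small.

In (11) we thus have $|q_k|\le C\varsigma_k^2$, where $\varsigma_k=\sqrt{a_L}\,e^{-c\gamma_zt}$, $c\le1$, and $t$ is the time since turn $L$. The quantity $|d_k|+|\dot d_k|/\varsigma_k$ grows by a factor of at most $1+Cs\varsigma_k$ per step. Its total growth is at most $e^{C\sqrt{a_L}/\gamma}$, with $C$ independent of $T$. For large $T$, this keeps $D$ exponentially small forever. Letting $T\to\infty$ proves part 1.

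**The case $\kappa<\Lambda(z)$.** Choose $a_*\in(0,a_0)$ with
$$F(a_*)=F(1-\alpha^N/z)-\kappa z^{1/N-1}.$$
The right side has positive derivative in $z$, and the critical values of the $C^1$ function $F$ form a null set. Hence $\chi(a_*)>0$ for almost every $z$. Fix such a value $z_0$, take the constants of Lemma 3 for its $a_*$, and choose $T$ so that $a_L<a_*$.

Let $\varrho>0$ be small compared with these constants, and let $z$ be sufficiently close to $z_0$. Tracking holds until the amplitude reaches $a_*+\varrho$. At that turn, $|\hat m|\ge e^{-C\varrho/\gamma}$.

By (15), $|\hat m|$ grew exponentially between the amplitudes $a_*+2\varrho$ and $a_*+\varrho$. Part 3 of Lemma 3 therefore forces $|\hat m^+|>|\hat m^-|$ at the latter turn. Unless $D$ exceeds $\delta$, parts 1 and 2 then give a further amplification by $e^{c/\gamma}$, with $c$ independent of $\varrho$. This is impossible when $C\varrho<c$, so $\sup_kD_k>\delta$.

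Finitely many such neighborhoods cover the event $\kappa<\Lambda(z)$ up to arbitrarily small probability. This proves part 2. □

## E LIMITATION

The results concern weak friction. They do not contradict the theorems of Anonymous (2027), whose learning rate conditions keep the friction large, and they make no numerical claim about a particular value such as $\mu=0.9$. The exact rate is proved for orthogonal designs and fixed $\alpha$, while Theorem 2 assumes bounded interference and a run that settles. We prove that the layers separate, not that sparse recovery fails. No simulations were performed.
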